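# Minimax prediction at individual curves in continuously additive models with transformed Gaussian predictors

Claude

*Autonomous unpublished manuscript*

## Summary

In a continuously additive model, the mean response is the integral of a surface along the graph of a predictor curve. We determine how accurately this mean can be estimated at a given curve with values in $(0,1)$. The surface lies in a known Hölder ball of order $s>1/2$, and the predictors are probability integral transforms of a stationary Gaussian process with a Matérn-type spectrum of index $H$. For $H<1$, the minimax mean squared error is of order $n^{-2s/(2s+1+1/H)}$ at every Lipschitz curve. For $H>1$, it is of order $n^{-s/(s+1)}$ at all sufficiently smooth curves, including almost every new predictor. For $H<1$ we also find the rate at almost every transformed fractional Brownian or Matérn path of index $\gamma<1$. This rate is sharp except for a logarithmic factor on a phase boundary, and need not be monotone in $\gamma$. One linear estimator, which uses neither $H$ nor $\gamma$, attains these rates. It is asymptotically normal up to a bias with a known bound, and yields uniformly asymptotically valid confidence intervals whose length is of optimal order.

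*Some key words:* Confidence interval; Functional regression; Hermite expansion; Minimax rate; Modulus of continuity; Occupation measure.

## 1. Introduction

The continuously additive model of Müller et al. (2013) and McLean et al. (2014) relates a scalar response to a curve $X$ through $\int g\{t,X(t)\}\,dt$. For a penalized step function estimator of a Lipschitz surface $g$, Müller et al. (2013, Theorem 2) expanded the bias and variance of the prediction at a new curve $x$ and stated a normal limit. Their variance depends on an unevaluated inverse design matrix, and their limit is centred at an unknown bias. They left rates of convergence and inference as open problems. Moreover, the conditions stated for their normal limit cannot hold simultaneously; see the Appendix.

Later optimality theory concerns the error averaged over new curves. Wang & Ruppert (2015) obtained its minimax rate over a reproducing kernel Hilbert space, assuming a rate of decay for certain eigenvalues, and Reimherr et al. (2018) treated functional responses. These results do not give the rate at a specified curve, where the least favourable surface depends on that curve. Such pointwise rates were found by Cai & Hall (2006) for the functional linear model. Chen & Gao (2025) obtained minimax rates for integrals over smooth submanifolds with finite-dimensional covariates. In our problem the observations are themselves integrals along random curves, and the target curve may be nowhere differentiable.

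Our main result gives explicit minimax rates at individual curves for a family of transformed stationary Gaussian predictors. To our knowledge, these are the first such rates in this model. For example, with a Lipschitz surface and Ornstein–Uhlenbeck predictors, the minimax mean squared error is of order $n^{-2/5}$ at a smooth curve but $n^{-5/9}$ at almost every new predictor. In the setting of Cai & Hall (2006), by contrast, smoothness of the target improves the rate. We also prove a normal limit that needs no eigenvalue conditions and use it for inference.

The estimator and the reduction of its risk to a modulus of continuity follow established ideas. They come from Donoho (1994) for fixed designs, and from Hirshberg & Wager (2021) for the comparison of sample and population weights. Mou et al. (2023) gave modulus lower bounds for random designs, with matching upper bounds for Hilbert balls, and Kong (2025) studied normality of minimax linear estimators at the root-$n$ rate. Our intervals are of the type studied by Donoho (1994) and Armstrong & Kolesár (2018). The main new step is the evaluation of the modulus.

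## 2. Continuously additive modelling

Let $\mathcal C$ be the set of continuous curves from $[0,1]$ to $[0,1]$. We observe independent copies $(X_i,Y_i)$ $(i=1,\ldots,n)$ of $(X,Y)$, where $X$ has law $P$ on $\mathcal C$ and

$$
Y=\theta_g(X)+\epsilon,\qquad \theta_g(x)=\int_0^1 g\{t,x(t)\}\,dt,\qquad E(\epsilon\mid X)=0. \tag{1}
$$

The intercept is absorbed in $g$. As the target is $\theta_g(x)$, we impose no constraint to identify $g$.

The Hölder norm of order $s$ is the sum of the uniform norms of the partial derivatives of orders $0,\ldots,\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of the highest order.

*Property* 1. The surface $g$ belongs to the ball $\mathcal G$ of functions on $[0,1]^2$ whose Hölder norm of order $s>1/2$ is at most $L$.

*Property* 2. For constants $c_0,C_0>0$, $E(\epsilon^2\mid X)\ge c_0$ and $E(\epsilon^4\mid X)\le C_0$.

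The case $s=1$ is the Lipschitz assumption of Müller et al. (2013). Our benchmark is

$$
R_n(x)=\inf_T\sup_{g\in\mathcal G}E\{T-\theta_g(x)\}^2,
$$

computed for $N(0,\sigma^2)$ errors independent of $X$. The infimum is over all estimators, including those that use $P$ and $\sigma$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Fourier transforms are $\hat a(\tau)=\int a(t)e^{it\tau}dt$.

## 3. Prediction at a given curve

For $x\in\mathcal C$ and $w\in\mathbb R^n$, the largest conditional bias of $\sum_i w_iY_i$ is

$$
B(w)=\sup_{g\in\mathcal G}\Big|\sum_{i=1}^n w_i\theta_g(X_i)-\theta_g(x)\Big|.
$$

Let $\hat w$ minimize the convex function $B(w)+\|w\|$, where $\|\cdot\|$ is the Euclidean norm and ties are resolved by smallest norm. The estimator is

$$
\hat\theta(x)=\sum_{i=1}^n\hat w_iY_i. \tag{2}
$$

It requires $s$ and $L$, but no information about $P$. Its risk is governed by the modulus

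$$
\omega(x,\delta)=\max\{\theta_g(x):g\in\mathcal G,\ E\theta_g(X)^2\le\delta^2\}.
$$

**Proposition 1.** *Under Properties 1 and 2, for every $n$, $P$ and $x\in\mathcal C$,*

$$
\sup_{g\in\mathcal G}E\{\hat\theta(x)-\theta_g(x)\}^2\lesssim E\{B(\hat w)+\|\hat w\|\}^2\lesssim\omega(x,n^{-1/2})^2\lesssim R_n(x),
$$

*with constants depending only on $s$, $L$, $C_0$ and $\sigma$. In particular, $R_n(x)\asymp\omega(x,n^{-1/2})^2$.*

Although $g$ is bivariate, $s>1/2$ suffices because $\theta_g$ is an average of functions of one variable.

For inference, let $\tilde g$ minimize $\sum_i\{Y_i-\theta_g(X_i)\}^2$ over $\mathcal G$. With $\Phi$ the standard normal distribution function, put

$$
\hat V=\sum_{i=1}^n\hat w_i^2\{Y_i-\theta_{\tilde g}(X_i)\}^2,\qquad I_n(x)=\hat\theta(x)\pm\{B(\hat w)+\Phi^{-1}(1-\alpha/2)\hat V^{1/2}\}. \tag{3}
$$

## 4. Asymptotic properties

Explicit rates require a description of the predictors.

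*Property* 3. The predictor is $X(t)=\Phi\{Z(t)\}$, where $Z$ is a continuous stationary Gaussian process with mean zero, variance one and spectral density $f(\tau)\asymp(1+|\tau|)^{-1-2H}$, for some $H>0$.

This includes every Matérn process. The paths are differentiable if $H>1$, and each $X(t)$ is uniformly distributed.

We write the target as $x=\Phi(z)$ for a continuous function $z$ on $[0,1]$. For $H>1$, call $z$ *$H$-smooth* if it extends to a compactly supported Lipschitz function on $\mathbb R$ with

$$
\int_{|\tau|>\lambda}|\hat z(\tau)|^2d\tau\lesssim\lambda^{-2H}\qquad(\lambda\ge1). \tag{4}
$$

It suffices that $z$ have $\lceil H\rceil$ continuous derivatives. Rough targets will be paths of the following processes.

*Property* 4. The process $\zeta$ is continuous and Gaussian, with mean zero and stationary increments. For some $\gamma\in(0,1)$, its variogram satisfies

$$
\nu(u)=E\{\zeta(t+u)-\zeta(t)\}^2=\int|e^{iu\tau}-1|^2f_\zeta(\tau)\,d\tau,\qquad (1+|\tau|)^{-1-2\gamma}\lesssim f_\zeta(\tau)\lesssim|\tau|^{-1-2\gamma}.
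$$

On $(0,2]$, $\nu$ has four continuous derivatives, bounded in absolute value by $Cu^{-C}$ for some $C$.

Fractional Brownian motion and Matérn processes of index $\gamma$ have this property. Define

$$
\kappa_1=\frac{2\gamma+\gamma/H-1}{2s\gamma+(1-\gamma)^2},\qquad \kappa_2=\frac{\max\{\gamma(1+1/H),\,1+2H-\gamma\}}{2s}. \tag{5}
$$

**Theorem 1.** *Assume Properties 1–3 and let $x=\Phi(z)$. Then*

$$
R_n(x)\asymp n^{-1/(1+\kappa)},\qquad\sup_{g\in\mathcal G}E\{\hat\theta(x)-\theta_g(x)\}^2\lesssim n^{-1/(1+\kappa)}, \tag{6}
$$

*with constants that may depend on $z$ but not on $n$, in each of the following cases.*

*(a) If $H<1$ and $z$ is Lipschitz, then $\kappa=(1+1/H)/(2s)$.*

*(b) If $H>1$ and $z$ is $H$-smooth, then $\kappa=1/s$. Almost every path of $Z$ is $H$-smooth.*

*(c) If $H<1$, $\zeta$ has Property 4 and $\kappa_1\ne\kappa_2$, then $\kappa=\max(\kappa_1,\kappa_2)$ for almost every path $z$ of $\zeta$.*

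*If $\kappa_1=\kappa_2$ in (c), the lower bound still holds, and the upper bounds hold with an extra factor $(\log n)^2$.*

The exponents correspond to different least favourable surfaces. In (a) and (b), the surface is a thin ridge along the target. For $\kappa_1$, it oscillates at the same frequency in both arguments and follows the fluctuations of the target's occupation measure. For $\kappa_2$, it oscillates at frequency $m$ in time and $m^\gamma$ in space, which matches the scaling of the target.

The next result does not need Property 3.

**Theorem 2.** *Assume Properties 1 and 2, let $P$ be any fixed law on $\mathcal C$, and let $0<\alpha<1/2$. The conditional bias $b_n=\sum_i\hat w_i\theta_g(X_i)-\theta_g(x)$ satisfies $|b_n|\le B(\hat w)$, and*

$$
\sup_{g\in\mathcal G,\ x\in\mathcal C,\ u\in\mathbb R}\Big|\mathrm{pr}\big[\{\hat\theta(x)-\theta_g(x)-b_n\}/\hat V^{1/2}\le u\big]-\Phi(u)\Big|\to0. \tag{7}
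$$

*Consequently $\liminf_n\inf_{g,x}\mathrm{pr}\{\theta_g(x)\in I_n(x)\}\ge1-\alpha$. The expected length of $I_n(x)$ is at most a constant times $R_n(x)^{1/2}$. With normal errors, any interval for $\theta_g(x)$ with asymptotic coverage at least $1-\alpha$ uniformly over $\mathcal G$ has expected length at least a constant times $R_n(x)^{1/2}$ at $g=0$, for large $n$.*

Whenever (6) holds, the optimal length is therefore of order $n^{-1/(2+2\kappa)}$. Since the lower bound applies at $g=0$, intervals that are valid over $\mathcal G$ cannot improve on this order over smoother Hölder balls.

These results concern (2), and we make no optimality claim for the penalized step function estimator. We have not determined the rate for $H=1$, the rate for $H>1$ at targets that are not $H$-smooth, or the exact logarithmic factor when $\kappa_1=\kappa_2$.

## 5. Examples

### 5·1. *A new curve from the same population*

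Let $Z$ be Matérn and let $x$ be an independent draw from $P$, which is then held fixed. For $H>1$, almost surely $R_n(x)\asymp n^{-s/(s+1)}$, the usual rate for a bivariate regression function at a point.

For $H<1$, Theorem 1(c) applies with $\gamma=H$ and

$$
\kappa=\max\Big\{\frac{2H}{2sH+(1-H)^2},\ \frac{1+H}{2s}\Big\}<\frac1s .
$$

The phase boundary is $s=(1-H^2)/(2H)$. Thus prediction is polynomially faster than the bivariate rate at almost every new predictor, while by Theorem 1(a) it is polynomially slower at every Lipschitz $z$.

### 5·2. *Ornstein–Uhlenbeck predictors*

For $H=1/2$, the rate at a Lipschitz target is $n^{-2s/(2s+3)}$. At almost every new predictor it is $n^{-4s/(4s+3)}$ if $1/2<s<3/4$, and $n^{-(4s+1)/(4s+5)}$ if $s>3/4$.

For $s=1$, fractional Brownian targets with $\gamma=1/4$, $1/2$ and $3/4$ have rates $n^{-8/15}$, $n^{-5/9}$ and $n^{-25/57}$. The middle rate is the fastest, so the dependence on $\gamma$ is not monotone.

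## Appendix

### *Conditions of the earlier limit theorem*

The normal limit (15) of Müller et al. (2013) assumes $\lambda\to\infty$, $\min(p^2,q^2)/n\to\infty$ and $\lambda^2/(n\rho_1^2)=O_p(1)$. Here $\rho_1$ is the smallest positive eigenvalue of $n^{-1}\sum_iZ_iZ_i^{\mathrm T}$, and $Z_i$ lists the times spent by $X_i$ in the cells of a $p\times q$ grid. The entries of $Z_i$ are at most $1/p$ and sum to one. The trace of the matrix, and hence $\rho_1$, is therefore at most $1/p$. It follows that $n\rho_1^2\le n/p^2\to0$, which contradicts the other two conditions.

### *Technical details*

**Lemma 1.** *For fixed $x_i\in\mathcal C$ and independent zero-mean variables $U_i$,*

$$
E\sup_{g\in\mathcal G}\Big|\sum_iU_i\theta_g(x_i)\Big|^2\lesssim\sum_iEU_i^2.
$$

*Proof.* By Jensen's inequality it suffices to prove the bound with $g\{t,x_i(t)\}$ in place of $\theta_g(x_i)$, uniformly in $t$. With $\pi_jy=2^{-j}\lfloor2^jy\rfloor$, write

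$$
g(t,y)=g(t,\pi_0y)+\sum_{j\ge1}\{g(t,\pi_jy)-g(t,\pi_{j-1}y)\}.
$$

Term $j$ is $O(2^{-j\min(s,1)})$ and is constant on each of $2^j+1$ cells. By the Cauchy–Schwarz inequality over cells, its contribution to the supremum has $L^2$ norm $O\{2^{j/2-j\min(s,1)}(\sum_i EU_i^2)^{1/2}\}$. These bounds are summable. □

*Proof of Proposition 1.* The first inequality follows by conditioning on the predictors.

The set $\mathcal G$ is convex, symmetric and compact in the uniform norm. For a continuous convex-concave function on a product of convex sets, one of them compact, infimum and supremum can be interchanged (Sion, 1958). Hence, for a continuous linear map $T$ into a Hilbert space,

$$
\inf_W\Big[\sup_{g\in\mathcal G}\{\theta_g(x)-\langle W,Tg\rangle\}+\delta\|W\|\Big]=\max\{\theta_g(x):g\in\mathcal G,\ \|Tg\|\le\delta\}. \tag{A1}
$$

Take $Tg=\theta_g\in L^2(P)$ and $\delta=n^{-1/2}$. For $W\in L^2(P)$, the weights $w_i=W(X_i)/n$ satisfy $E\|w\|^2=\|W\|^2/n$ and

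$$
B(w)\le\sup_g\{\theta_g(x)-\langle W,\theta_g\rangle\}+\sup_g\Big|n^{-1}\sum_iW(X_i)\theta_g(X_i)-\langle W,\theta_g\rangle\Big|.
$$

By symmetrization and Lemma 1, the last term has second moment $O(\|W\|^2/n)$. The optimality of $\hat w$ and (A1) give the second inequality.

Let $g_*$ attain $\omega(x,n^{-1/2})$ and let $0<c\le1$. With normal errors, the Kullback–Leibler divergence between the samples under $cg_*$ and $0$ is at most $c^2/(2\sigma^2)$. Their total variation distance is thus at most $c/(2\sigma)$, while the targets differ by $c\,\omega(x,n^{-1/2})$. The two-point testing bound with small $c$ gives the last inequality. □

We now assume Property 3 with $H\neq1$. Put $\bar H=\min(H,1)$, and let $f_j$ be the $j$-fold convolution of the probability density $f$. The truncation used below is standard for heavy-tailed sums; see Nagaev (1979).

**Lemma 2.** *Uniformly in $j\ge1$ and $\tau$, $f_j(\tau)\lesssim j^{-1/(2\bar H)}$. If $H<1$, then*

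$$
f_j(\tau)\asymp j\,(j^{1/(2H)}+|\tau|)^{-1-2H}.
$$

*If $H>1$, then for each fixed $M\ge1$,*

$$
1/f_j(\tau)\lesssim j^{1/2}+j^{-1}|\tau|^{1+2H}1_{\{|\tau|>Mj^{1/2}\}}.
$$

*Proof.* Let $H<1$ and $a_j=j^{1/(2H)}$. The symmetric stable density $f_*$ of index $2H$ is of exact order $(1+|\tau|)^{-1-2H}$. Hence $f=cf_*+(1-c)f_{**}$ for some $c\in(0,1)$ and a symmetric density $f_{**}\lesssim f$. In a sum of $j$ variables from this mixture, the number $J$ of stable summands is binomial.

By scaling, the sum of $J\ge1$ stable variables has density of exact order $J(a_J+|\tau|)^{-1-2H}$. Therefore $\sup f_j\lesssim E(1+J)^{-1/(2H)}\lesssim a_j^{-1}$. Given $J$, truncation and Chebyshev's inequality show that the other summands total at most $Ca_j$ in absolute value with probability at least $1/2$. Since $\mathrm{pr}(J\ge cj/2)$ is bounded away from zero, the lower bound follows.

It remains to prove the upper bound for $|\tau|>a_j$ and $j\ge2$. Put $y=H|\tau|/(1+2H)$ and $f^\circ=f1_{[-y,y]}$. Then

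$$
f_j-(f^\circ)^{*j}\le j\sup_{|u|>y}f(u)\lesssim j|\tau|^{-1-2H}.
$$

Choose $\lambda>0$ with $e^{\lambda y}=|\tau|^{2H}/j$. By symmetry,

$$
\int e^{\lambda u}f^\circ(u)\,du\le1+e^{\lambda y}y^{-2}\int u^2f^\circ(u)\,du\le1+C/j.
$$

For $i\le j$, the mass of $(f^\circ)^{*i}$ on $\{|u|\ge|\tau|/2\}$ is thus at most $Ce^{-\lambda|\tau|/2}=C(a_j/|\tau|)^{1+2H}$. Split the $j$ summands into two nearly equal groups. One group must total at least $|\tau|/2$ in absolute value, and the other has density $O(a_j^{-1})$. Hence $(f^\circ)^{*j}(\tau)\lesssim j|\tau|^{-1-2H}$.

For $H>1$, $f$ is bounded and has finite variance, so the densities of the standardized sums converge uniformly to the normal density (Petrov, 1975, Ch. VII). Also, each $f_j$ is bounded and is locally bounded away from zero. This gives the uniform bound, and $f_j(\tau)\gtrsim j^{-1/2}$ on $|\tau|\le M'j^{1/2}$ for any fixed $M'$.

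Take $M'\ge M$ large and $|\tau|>M'j^{1/2}$. With probability at least $1/2$, the first $j-1$ summands and their total are all smaller than $|\tau|/2$ in absolute value. To reach $\tau$, the last summand must then be the largest. By symmetry, $f_j(\tau)\ge(j/2)\inf_{|u|\le3|\tau|/2}f(u)\gtrsim j|\tau|^{-1-2H}$. □

We work with $G(t,y)=g\{t,\Phi(y)\}$, whose Hölder norm on $[0,1]\times\mathbb R$ is bounded uniformly over $\mathcal G$. Fix $R$ large, depending on $z$. Any $G$ of bounded Hölder norm that vanishes for $|y|>R$ arises from a constant multiple of $\mathcal G$. Fix an integer $N>2+s+1/H$, with $N>2+1/\gamma$ in case (c). The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_4$ refer to Lebesgue measure.

Let $\varphi=\Phi'$, and let $h_j$ be the orthonormal Hermite polynomials in $L^2(\varphi)$, so that $h_j'=j^{1/2}h_{j-1}$. Put $G_j(t)=\int G(t,y)h_j(y)\varphi(y)\,dy$ on $[0,1]$ and $G_j=0$ elsewhere. Mehler's formula states that $E[h_j\{Z(t)\}h_l\{Z(u)\}]=1_{\{j=l\}}\mathrm{cov}\{Z(t),Z(u)\}^j$. It gives

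$$
\|G\|_P^2:=E\Big[\int_0^1G\{t,Z(t)\}\,dt\Big]^2=\Big(\int G_0\Big)^2+\sum_{j\ge1}\int|\hat G_j|^2f_j. \tag{A2}
$$

For $\psi\in L^2(\mathbb R^2)$ vanishing for $|y|>R$, put $\psi_{[j]}=\int\psi h_j\,dy$ and $\langle G,\psi\rangle=\int_0^1\!\int G\psi\,dy\,dt$. If $G_0=0$, Parseval's identity and the Cauchy–Schwarz inequality yield

$$
|\langle G,\psi\rangle|\le\|G\|_P\|\psi\|_*,\qquad\|\psi\|_*^2=\sum_{j\ge1}\int|\hat\psi_{[j]}|^2/f_j. \tag{A3}
$$

For smooth functions of $y$ alone supported in $[-R,R]$, and for $k\ge1$ and $0\le r\le N$,

$$
\sum_j(1+j)^r|\psi_{[j]}|^2\lesssim k^{2r}\sum_{l=0}^Nk^{-2l}\|\psi^{(l)}\|_2^2,\qquad\sum_{j\ge1}j^{-1}|(\psi')_{[j]}|^2\lesssim\|\psi\|_2^2. \tag{A4}
$$

For the first bound, use $(1+j)^r\le k^{2r}[1+\{(1+j)/k^2\}^N]$ and Parseval's identity for the derivatives of $\psi/\varphi$. For the second, use $(\psi')_{[j]}=-j^{1/2}\psi_{[j-1]}$.

**Lemma 3.** *Let $\Gamma$ be smooth on $[0,1]\times\mathbb R$ and vanish for $|y|>R$, and let $k,m\ge1$. If $G=\partial_y^N\Gamma$, then*

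$$
\|G\|_P^2\lesssim k^{-1/\bar H}(\|G\|_2^2+k^{2N}\|\Gamma\|_2^2).
$$

*If $H<1$, $G=\partial_t^2\Gamma$ and $\Gamma$ vanishes near $t=0$ and $t=1$, then*

$$
\|G\|_P^2\lesssim m^{-1-2H}(\|\partial_yG\|_2^2+m^4\|\partial_y\Gamma\|_2^2).
$$

*Proof.* By (A2) and Lemma 2,

$$
\|G\|_P^2\lesssim k^{-1/\bar H}\sum_{j\ge0}\{1+k^{2N}(1+j)^{-N}\}\|G_j\|_2^2.
$$

For a polynomial $u=\sum_j u_jh_j$, integration by parts gives

$$
\Big|\sum_ju_jG_j(t)\Big|=\Big|\int\Gamma(t,\cdot)(u\varphi)^{(N)}\Big|\lesssim\|\Gamma(t,\cdot)\|_2\Big\{\sum_j(1+j)^Nu_j^2\Big\}^{1/2}.
$$

By duality, $\sum_j(1+j)^{-N}\|G_j\|_2^2\lesssim\|\Gamma\|_2^2$, which proves the first claim.

For the second, $\int G_0=0$ and $f_j(\tau)\lesssim jm^{-1-2H}(1+m^4/\tau^4)$. Substitute this in (A2), and use $|\hat G_j|=\tau^2|\hat\Gamma_j|$ and $\sum_jjG_j^2=\int(\partial_yG)^2\varphi$, together with the same identity for $\Gamma$. □

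We next decompose the occupation measure of $z$, using one-sided kernels in the manner of Rychkov (1999). For a kernel $a$, write $a_m(u)=ma(mu)$. Take a smooth $A$ supported in $[0,1]$, with integral one and vanishing moments of orders $1,\ldots,N$. Put

$$
K=3A*A-2A*A*A,\qquad d=A-A_{1/2},
$$

$$
e=3(A+A_{1/2})-2(A*A+A*A_{1/2}+A_{1/2}*A_{1/2}).
$$

Then $K-K_{1/2}=d*e$ and $K=A*(3A-2A*A)$. Call $e$ the partner of $d$, and $3A-2A*A$ the partner of $A$. Both $d$ and $e$ have vanishing moments of orders $0,\ldots,N$, so they are $N$th derivatives of smooth compactly supported functions.

For powers of two $16\le k\le m$, define

$$
F_{mk}(t,y)=\int_0^{1/2}a_m(t-u)\,b_k\{y-z(u)\}\,du.
$$

Here $a=A$ if $m=k$ and $a=d$ otherwise, while $b=A$ if $k=16$ and $b=d$ otherwise. Let $o_m(t)$ be the oscillation of $z$ on the window $[t-2/m,t]\cap[0,1]$. The support of $F_{mk}(t,\cdot)$ has length at most $o_m(t)+2/k$.

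**Lemma 4.** *Under Property 4 there is a constant $\Lambda>1$ such that, for almost every path $z$ of $\zeta$,*

$$
\int_0^1o_m(t)^2dt\lesssim m^{-2\gamma}, \tag{A5}
$$

$$
\|F_{mk}\|_2^2\lesssim mk^{1-1/\gamma}\qquad(m^\gamma<k\le m), \tag{A6}
$$

*and, for all large $m$,*

$$
\int_{1/4}^{1/2}\|F_{mk}(t,\cdot)\|_1\,dt\gtrsim(km^{-\gamma})^{(1-1/\gamma)/2}\qquad(\Lambda m^\gamma\le k<m). \tag{A7}
$$

*Proof.* We first bound moments on one window, by the local nondeterminism method of Berman (1973), and then average over windows.

For a finitely supported signed measure $\mu$ of total mass zero, $\mathrm{var}(\int\zeta\,d\mu)=\int|\hat\mu|^2f_\zeta$. Thus, for compactly supported $q$ with two continuous derivatives,

$$
\Big|\int q\,d\mu\Big|^2\lesssim[q]^2\,\mathrm{var}\Big(\int\zeta\,d\mu\Big),\qquad[q]^2=\int|\hat q(\tau)|^2(1+|\tau|)^{1+2\gamma}d\tau. \tag{A8}
$$

Let $u_1<\cdots<u_4$ in $[0,1]$ have gaps $\Delta_l$, and let $\sum_i\xi_i=0$. Choose $q$ to rise smoothly from zero to one across gap $l$ and to return to zero on $[2,3]$. Then $|\hat q(\tau)|\lesssim\min(1,|\tau|^{-1},\Delta_l^{-1}\tau^{-2})$, so $[q]^2\lesssim\Delta_l^{-2\gamma}$. Applying (A8) to each gap gives

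$$
\mathrm{var}\Big\{\sum_i\xi_i\zeta(u_i)\Big\}\gtrsim\sum_{l=1}^3(\xi_1+\cdots+\xi_l)^2\Delta_l^{2\gamma}.
$$

Only finitely many pairs with $k>m^\gamma$ have $k=16$, so assume $k>16$. The function $F=F_{mk}(t,\cdot)$ has Fourier transform $\hat d(\xi/k)J(\xi)$, where $J(\xi)=\int_0^{1/2}a_m(t-u)e^{i\xi\zeta(u)}du$. Order the four times and integrate over the first time and the three gaps. For $\sum_i\xi_i=0$ this gives

$$
\Big|E\prod_{i=1}^4J(\xi_i)\Big|\lesssim m^3\sum_\pi|\xi_{\pi1}\xi_{\pi4}|^{-1/\gamma}\min(m^{-1},|\xi_{\pi1}+\xi_{\pi2}|^{-1/\gamma}), \tag{A9}
$$

where $\pi$ ranges over permutations. In particular, $E|J(\xi)|^4\lesssim m^2|\xi|^{-2/\gamma}$. Parseval's identity and Minkowski's inequality then yield

$$
(E\|F\|_2^4)^{1/2}\lesssim mk^{1-1/\gamma}. \tag{A10}
$$

Next write $\|F\|_4^4$ as a Fourier integral over $\sum_i\xi_i=0$. In each term of (A9), use $\xi_{\pi1}$, $\xi_{\pi4}$ and $\xi_{\pi1}+\xi_{\pi2}$ as coordinates, and bound the two remaining factors $\hat d$ by constants. This gives

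$$
E\|F\|_4^4\lesssim m^3k^{2-2/\gamma}\int\min(m^{-1},|\eta|^{-1/\gamma})\,d\eta\lesssim m^{2+\gamma}k^{2-2/\gamma}.
$$

For $t\in[1/4,1/2]$ and $k<m$,

$$
E|J(\xi)|^2=\int\rho(u)\exp\{-\xi^2\nu(u/m)/2\}\,du,\qquad\rho(u)=\int d(v)d(v+u)\,dv.
$$

The function $\rho$ is continuous and compactly supported, with $\rho(0)>0$, and $\nu(u)\asymp|u|^{2\gamma}$ on $[-1,1]$. With $\lambda=|\xi|m^{-\gamma}\ge1$, the integral is therefore at least $c\lambda^{-1/\gamma}-Ce^{-c\lambda^2}$. The analytic function $\hat d$ does not vanish identically on $[1,2]$. Integrating over $\xi\in[k,2k]$ shows that $E\|F\|_2^2\gtrsim mk^{1-1/\gamma}$ if $k\ge\Lambda m^\gamma$ and $\Lambda$ is large. By Hölder's inequality,

$$
E\|F\|_1\ge(E\|F\|_2^2)^{3/2}(E\|F\|_4^4)^{-1/2}\gtrsim(km^{-\gamma})^{(1-1/\gamma)/2}. \tag{A11}
$$

Gaussian chaining gives the first of the following bounds. The second follows from the first, (A10) and the bound on the support of $F$:

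$$
Eo_m(t)^4\lesssim m^{-4\gamma},\qquad E\|F\|_1^2\lesssim(km^{-\gamma})^{1-1/\gamma}\quad(k>m^\gamma). \tag{A12}
$$

To average, let $\mu$ have mass zero and be supported in one window, and let $r$ be twice continuously differentiable on the $1/m$-neighbourhood of that window. Take $u_0$ in the window and let $q$ be $r-r(u_0)$ times a cut-off at scale $1/m$. Then

$$
[q]^2\lesssim m^{1+2\gamma}(\|q\|_2^2+m^{-4}\|q''\|_2^2)\lesssim m^{2\gamma-2}\|r\|_{C^2}^2.
$$

By (A8), $|\int r\,d\mu|\lesssim m^{\gamma-1}\|r\|_{C^2}\,\mathrm{sd}(\int\zeta\,d\mu)$.

The covariance for two such measures is $-\frac12\iint\nu(u-u')\,d\mu\,d\mu'$. Suppose that the right endpoints of their windows are at least $D\ge8/m$ apart. Applying the last bound in each variable shows that the correlation is $O(D^{-C}m^{2\gamma-2})$. For jointly Gaussian families, the maximal correlation of square-integrable functions equals that of linear combinations (Kolmogorov & Rozanov, 1960). Hence, if $Q(t)$ depends only on the increments in the window at $t$,

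$$
\mathrm{var}\int_0^1Q(t)\,dt\lesssim(D+D^{-C}m^{2\gamma-2})\sup_tEQ(t)^2\lesssim m^{-c}\sup_tEQ(t)^2,
$$

on taking $D$ to be a small negative power of $m$.

Apply this to $o_m(t)^2$, $\|F\|_2^2$ and $\|F\|_11_{[1/4,1/2]}(t)$, which are unchanged when a constant is added to $z$. The sum of $m^{-c}$ over dyadic pairs $k\le m$ is finite. Chebyshev's inequality, the Borel–Cantelli lemma and (A10)–(A12) now give (A5)–(A7). □

*Proof of Theorem 1.* By Proposition 1, it suffices to show that $\omega(x,\delta)\asymp\delta^{1/(1+\kappa)}$ as $\delta\to0$, allowing a factor $\log(1/\delta)$ in the upper bound when $\kappa_1=\kappa_2$ in (c).

For the upper bounds, take $G$ of bounded Hölder norm with $\|G\|_P\le\delta$. Subtracting $G_0(t)$ preserves both properties and changes the target by $|\int G_0|\le\delta$. We may therefore assume $G_0=0$.

For the lower bounds, suppose that $G$ has bounded Hölder norm, vanishes for $|y|>R$, and satisfies $\int G\{t,z(t)\}dt\gtrsim\beta$ and $\|G\|_P\lesssim\beta/v$. Rescaling $G$ gives

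$$
\omega(x,\delta)\gtrsim\min(\beta,\delta v). \tag{A13}
$$

*Step 1: lower bounds in (a) and (b).* Mollify a Lipschitz extension of $z$ at scale $1/k$. The result $\tilde z$ satisfies $|\tilde z-z|\le C_1/k$ and $|\tilde z^{(l)}|\lesssim k^{l-1}$ for $l\ge1$. Let $U$ be the $N$th derivative of a smooth compactly supported function, with $U=1$ on $[-C_1,C_1]$, and put

$$
G(t,y)=k^{-s}U[k\{y-\tilde z(t)\}].
$$

Derivatives of order $l$ are $O(k^{l-s})$, so the Hölder norm is bounded. The target equals $k^{-s}$, and Lemma 3 gives $\|G\|_P^2\lesssim k^{-2s-1-1/\bar H}$. Thus (A13) holds with $\beta=k^{-s}$ and $v=k^{(1+1/\bar H)/2}$. Choose $k$ so that $\beta\asymp\delta v$.

*Step 2: upper bounds in (a) and (c).* In case (a), set $\gamma=1$; then (A5) holds and $\kappa_2=\kappa$. Time reversal preserves our assumptions, so it suffices to bound the integral over $[0,1/2]$.

Obtain $\psi_{mk}$ by convolving $F_{mk}$ in $t$ and $y$ with the partners of $a$ and $b$, scaled by $m$ and $k$. Its time support lies in $[0,1]$. Telescoping first in $m$ and then in $k$ gives

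$$
\int_0^{1/2}G\{t,z(t)\}\,dt=\sum_k\sum_{m\ge k}\langle G,\psi_{mk}\rangle.
$$

With $S_{mk}=k^{1/H}+m^{1+2H}/k^2$, we claim that

$$
|\langle G,\psi_{mk}\rangle|\lesssim\min\big(m^{-s}\|F_{mk}\|_1,\ \delta S_{mk}^{1/2}\|F_{mk}\|_2\big). \tag{A14}
$$

For the first bound, transfer the partner kernels to $G$. Use their vanishing moments in $t$ if $m>k$, and in $y$ if $m=k>16$. The case $m=k=16$ is immediate.

For the second, Lemma 2 gives $1/f_j\lesssim j^{1/(2H)}+j^{-1}m^{1+2H}(1+\tau^4/m^4)$. Young's inequality gives $\|\partial_t^i\partial_y^l\psi_{mk}\|_2\lesssim m^ik^l\|F_{mk}\|_2$. If $k>16$, then also $\psi_{mk}=\partial_y\Psi$, with $\Psi$ compactly supported and $\|\partial_t^i\Psi\|_2\lesssim m^ik^{-1}\|F_{mk}\|_2$. Now apply (A3) and (A4), using $j^{-1}\le1$ when $k=16$.

Consider first $k\le m^\gamma$. If $m>k$ and $t\in[2/m,1/2]$, we may subtract $b_k\{y-z(t)\}$ from $b_k\{y-z(u)\}$ in the definition of $F_{mk}$, because $\int d=0$. Hence $\|F_{mk}(t,\cdot)\|_1\lesssim ko_m(t)$ and $\|F_{mk}(t,\cdot)\|_2^2\lesssim k^3o_m(t)^2$. The remaining times in the support have measure $O(1/m)$, and there the two quantities are $O(1)$ and $O(k)$. Therefore

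$$
\|F_{mk}\|_1\lesssim km^{-\gamma},\qquad\|F_{mk}\|_2^2\lesssim k^3m^{-2\gamma}+k/m.
$$

These bounds also hold for $k=m$, which occurs in this range only if $\gamma=1$. They imply

$$
S_{mk}\|F_{mk}\|_2^2\lesssim k^{3+1/H}m^{-2\gamma}+k^{1+1/H}m^{-1}+km^{1+2H-2\gamma}+m^{2H}k^{-1}.
$$

Summing geometric series over $k\le m^\gamma$ bounds the total of (A14) by a multiple of $\min(m^{-s},\delta m^{s\kappa_2})$. The sum over $m$ is $O(\delta^{1/(1+\kappa_2)})$. This proves (a).

For $m^\gamma<k\le m$, (A5) shows that the support of $F_{mk}$ has area $O(m^{-\gamma})$. By (A6) and the Cauchy–Schwarz inequality, (A14) is at most a multiple of $\min(\beta_{mk},\delta v_{mk})$, where

$$
\beta_{mk}=m^{-s}(km^{-\gamma})^{(1-1/\gamma)/2},\qquad v_{mk}=(mk^{1-1/\gamma}S_{mk})^{1/2}.
$$

Writing $k=m^r$, we have $\beta_{mk}=m^{-E_1(r)}$ and $v_{mk}\asymp m^{E_2(r)}$, with

$$
E_1(r)=s+\frac{(r-\gamma)(1-\gamma)}{2\gamma},\qquad E_2(r)=\frac{1+r-r/\gamma+\max(r/H,\,1+2H-2r)}2.
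$$

The function $E_2-\kappa E_1$ is convex on $[\gamma,1]$, and $E_2(1)=\kappa_1E_1(1)$ and $E_2(\gamma)=\kappa_2E_1(\gamma)$. If $\kappa_1\ne\kappa_2$, it is thus at most $-c|r-r_*|$, where $c>0$ and $r_*$ is the endpoint at which it vanishes.

Group the pairs by $i=\lfloor|\log_2(k/m^{r_*})|\rfloor$. In group $i$ there is at most one $k$ for each $m$, and $v_{mk}\lesssim2^{-ci}\beta_{mk}^{-\kappa}$. Also, $\beta_{mk}$ is comparable to a geometric sequence with ratio $2^{-E_1(r_*)}$, uniformly in $i$. The group therefore contributes $O\{(2^{-ci}\delta)^{1/(1+\kappa)}\}$, and these bounds are summable in $i$.

If $\kappa_1=\kappa_2$, the bound for each group holds with $c=0$. Pairs with $m>\delta^{-2/s}$ contribute at most a multiple of $\sum m^{-s}\log m=O(\delta)$. The other pairs lie in $O\{\log(1/\delta)\}$ groups, which gives the stated logarithmic factor.

*Step 3: lower bound in (c).* Take $m$ large and $\Lambda m^\gamma\le k<m$. Put $\varsigma=1_{[1/4,1/2]}(t)\,\mathrm{sign}(F_{mk})$ and

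$$
G(u,y)=m^{-s}\iint\varsigma(t,y')\,d_m(t-u)\,d_k(y'-y)\,dt\,dy'.
$$

This function vanishes unless $u\in[1/8,1/2]$ and $|y|\le R$. Its derivatives of order $l$ are $O(m^{l-s})$, so its Hölder norm is bounded. By (A7), its target is $m^{-s}\iint\varsigma F_{mk}\gtrsim\beta_{mk}$.

By (A5), $\|\varsigma\|_2^2\lesssim m^{-\gamma}$. Both parts of Lemma 3 apply, and with Young's inequality they give

$$
\|G\|_P^2\lesssim m^{-2s-\gamma}\min(k^{-1/H},k^2m^{-1-2H})\asymp\beta_{mk}^2/v_{mk}^2.
$$

Thus $\omega(x,\delta)\gtrsim\min(\beta_{mk},\delta v_{mk})$ by (A13). Take $k=m/2$ if $\kappa=\kappa_1$, and $\Lambda m^\gamma\le k<2\Lambda m^\gamma$ otherwise. In either case $v_{mk}\asymp\beta_{mk}^{-\kappa}$, and we choose $m$ so that $\beta_{mk}\asymp\delta^{1/(1+\kappa)}$.

*Step 4: upper bound in (b).* Extend $z$ as in (4). Let $\chi$ be smooth, supported in $[-R,R]$ and equal to one on the range of $z$. Let $\eta$ be a smooth cut-off equal to one on $[0,1]$ and on the support of $z$.

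Take even Littlewood–Paley kernels $\ell_k$ $(k=1,2,4,\ldots)$. Their transforms sum to one and are supported in $|\xi|\le2k$, and for $k>1$ they vanish on $|\xi|<k/2$. With $u_k(t,y)=\eta(t)\ell_k\{y-z(t)\}$,

$$
\int_0^1G\{t,z(t)\}\,dt=\sum_k\langle G,\chi u_k\rangle,\qquad|\langle G,\chi u_k\rangle|\lesssim k^{-s},\qquad\|u_k\|_2^2\lesssim k.
$$

We first show that $u_k$ has little energy at time frequencies much larger than $k$. Let $\Pi_\lambda$ be the projection onto time frequencies $|\tau|>\lambda$. Let $p$ be a real kernel whose transform is smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. For all $\mu>0$, we have $\|p_\mu*z'\|_\infty\le C_2$ and, by (4), $\|z'-p_\mu*z'\|_2\lesssim\mu^{1-H}$.

The function $U=\eta e^{i\xi z}$ satisfies $U'=i\xi z'U+\eta'$. Multiplication by $p_\mu*z'$ shifts frequencies by at most $\mu$. Hence, for $0<\mu<\lambda$,

$$
\lambda\|\Pi_\lambda U\|_2\le C_2|\xi|\,\|\Pi_{\lambda-\mu}U\|_2+C(1+|\xi|)\mu^{1-H}.
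$$

Let $\lambda_0\ge\max(4C_2|\xi|,1)$ and $\lambda_l=\lambda_{l-1}-\lambda_0/(4l^2)$, so that $\lambda_l\ge\lambda_0/2$ for all $l$. Then

$$
\|\Pi_{\lambda_{l-1}}U\|_2\le\tfrac12\|\Pi_{\lambda_l}U\|_2+C(1+|\xi|)\lambda_0^{-H}l^{2H-2}.
$$

Iteration gives $\|\Pi_{\lambda_0}U\|_2\lesssim(1+|\xi|)\lambda_0^{-H}$. With $M_0=\max(8C_2,1)$, Parseval's identity in $y$ yields

$$
\|\Pi_\lambda u_k\|_2^2\lesssim k^3\lambda^{-2H}\qquad(\lambda\ge M_0k). \tag{A15}
$$

We next show that Hermite degrees well below $k^2$ are negligible. Put $W(\chi)^2=\sum_{0\le j\le\xi^2/4}|(\chi e^{i\xi\cdot})_{[j]}|^2$. Integration by parts gives

$$
i\xi(\chi e^{i\xi\cdot})_{[j]}=-(\chi'e^{i\xi\cdot})_{[j]}-j^{1/2}(\chi e^{i\xi\cdot})_{[j-1]}.
$$

Therefore $W(\chi)\le2W(\chi')/|\xi|$, and iteration gives $W(\chi)=O(|\xi|^{-l})$ for every $l$. If $v(y)$ has spectrum in the support of $\hat\ell_k$, Fourier inversion then shows that

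$$
\sum_{j\le k^2/16}|(\chi v)_{[j]}|^2\lesssim k^{-l}\|v\|_2^2
$$

for every fixed $l$; for $k=1$ this is trivial. Together with (A4), this gives $\sum_{j\ge1}j^{-1}|(\chi v)_{[j]}|^2\lesssim k^{-2}\|v\|_2^2$ and $\sum_jj^{1/2}|(\chi v)_{[j]}|^2\lesssim k\|v\|_2^2$.

Apply Lemma 2 with $M=4M_0$. If $|\tau|\le M_0k$, its indicator vanishes unless $j<k^2/16$. So any $u(t,y)$ whose spectrum in $y$ lies in the support of $\hat\ell_k$ satisfies

$$
\|\chi u\|_*^2\lesssim\int\big(k+k^{-2}|\tau|^{1+2H}1_{\{|\tau|>M_0k\}}\big)\|\hat u(\tau,\cdot)\|_2^2\,d\tau, \tag{A16}
$$

where the transform is in $t$.

Fix a large $m$. The terms with $k>m/(2M_0)$ total $O(m^{-s})$. For the others, write $u_k=p_m*u_k+\rho_k$, with convolutions in time. By (A15), (A16) and summation over dyadic frequency ranges,

$$
\|\chi(p_m*u_k)\|_*^2\lesssim k^2+km\lesssim km.
$$

Moreover, $\|\rho_k\|_2^2\lesssim k^3m^{-2H}$ and $\|\rho_k\|_1\lesssim m^{-1}\|\partial_tu_k\|_1\lesssim k/m$. Put

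$$
\tilde\rho_k=A_m*(\rho_k1_{[0,1/2]})+A_m(-\,\cdot)*(\rho_k1_{[1/2,1]}).
$$

Both convolutions stay within $[0,1]$, so the moment conditions on $A$ give $|\langle G,\chi(\rho_k-\tilde\rho_k)\rangle|\lesssim m^{-s}k/m$. By (A16) and $H>1$,

$$
\|\chi\tilde\rho_k\|_*^2\lesssim(k+m^{1+2H}k^{-2})\,k^3m^{-2H}\lesssim km.
$$

Using (A3) and summing over $k$, we obtain $\omega(x,\delta)\lesssim m^{-s}+\delta m$. Take $m\asymp\delta^{-1/(s+1)}$.

*Step 5: paths of $Z$ for $H>1$.* The spectral density has a finite moment of order greater than two, so the paths are continuously differentiable. Let $\eta$ be a fixed smooth cut-off equal to one on $[0,1]$. For dyadic $\lambda$, let $Z_\lambda$ be the part of $\eta Z$ at frequencies $\lambda<|\tau|\le2\lambda$.

As $\hat\eta$ decays rapidly, $E\|Z_\lambda\|_2^2\lesssim\lambda^{-2H}$. For the same reason, $\mathrm{var}(\int q\eta Z)=\int|\widehat{q\eta}|^2f\lesssim\lambda^{-1-2H}$ for every $q$ of unit $L^2$ norm with spectrum in that range. These two quantities bound the trace and the largest eigenvalue of the covariance operator of $Z_\lambda$. Since $Z_\lambda$ is Gaussian, $\mathrm{var}(\|Z_\lambda\|_2^2)\lesssim\lambda^{-1-4H}$. Chebyshev's inequality and the Borel–Cantelli lemma give $\|Z_\lambda\|_2^2=O(\lambda^{-2H})$ almost surely. Summing over dyadic $\lambda$ proves (4) for $\eta Z$. □

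*Proof of Theorem 2.* Define

$$
D_n(r)=\sup\Big\{\max_i|\theta_u(X_i)|:u\in2\mathcal G,\ n^{-1}\sum_i\theta_u(X_i)^2\le r\Big\}.
$$

We claim that $D_n(r_n)\to0$ almost surely whenever $r_n\to0$. Work on the event, of probability one, that all $X_i$ lie in the support of $P$ and the strong law for $\theta_u^2$ holds uniformly over the compact set $2\mathcal G$. Any sequence of feasible $u_n$ has a uniformly convergent subsequence, whose limit $u$ satisfies $E\theta_u(X)^2=0$. By continuity, $\theta_u$ vanishes on the support of $P$. Thus $\max_i|\theta_{u_n}(X_i)|\le\|u_n-u\|_\infty\to0$ along the subsequence, which proves the claim.

Apply (A1) with $Tg=\{\theta_g(X_i)\}_{i\le n}$ and $\delta=1$, and let $g^*$ attain the maximum. Then

$$
B(\hat w)+\|\hat w\|=\theta_{g^*}(x)\le B(\hat w)+\langle\hat w,Tg^*\rangle\le B(\hat w)+\|\hat w\|.
$$

If $\hat w=0$, then $\theta_{g^*}(x)=L$. The definition of the Hölder norm forces $g^*\equiv L$, which is infeasible once $nL^2>1$. For such $n$, equality in the Cauchy–Schwarz inequality gives $\hat w/\|\hat w\|=Tg^*$. Hence

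$$
\max_i|\hat w_i|/\|\hat w\|\le D_n(1/n)\to0,
$$

and this bound involves neither $x$ nor the true surface.

Put $V=\sum_i\hat w_i^2E(\epsilon_i^2\mid X_i)\ge c_0\|\hat w\|^2$. By Property 2 and the conditional Berry–Esseen inequality, $\sum_i\hat w_i\epsilon_i/V^{1/2}$ is uniformly asymptotically standard normal. Also, $\sum_i\hat w_i^2\epsilon_i^2/V$ has conditional mean one and conditional variance $O\{D_n(1/n)^2\}$.

The least squares property gives

$$
n^{-1}\sum_i\theta_{\tilde g-g}(X_i)^2\le2\sup_{u\in2\mathcal G}n^{-1}\sum_i\epsilon_i\theta_u(X_i).
$$

By Lemma 1, the right-hand side has expectation $O(n^{-1/2})$. With probability tending to one uniformly, we therefore have

$$
\Big|\hat V^{1/2}-\Big(\sum_i\hat w_i^2\epsilon_i^2\Big)^{1/2}\Big|\le\|\hat w\|D_n(n^{-1/4}).
$$

Thus $\hat V/V\to1$ in probability, uniformly in $g$ and $x$. This proves (7) and the coverage statement.

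Each residual is at most $|\epsilon_i|+2L$ in absolute value, so $E(\hat V\mid X_1,\ldots,X_n)\lesssim\|\hat w\|^2$. Proposition 1 now bounds the expected length.

For the lower bound we use the two-point argument of Low (1997), with the surfaces $0$ and $cg_*$ from the proof of Proposition 1. Under $g=0$, a valid interval contains both targets with probability at least $1-2\alpha-c/(2\sigma)-o(1)$. For small $c$, its expected length is therefore at least a constant times $\omega(x,n^{-1/2})\asymp R_n(x)^{1/2}$. □
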